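# Hysteresis and Safety-Stock Selection in the Kumar–Seidman–Rybko–Stolyar Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the heavy-traffic behavior of the affine safety-stock policy that Henderson, Meyn and Tadić proposed for the Kumar–Seidman–Rybko–Stolyar network. The model is in discrete time, with independent bounded increments and slow exit buffers.

Suppose that the safety-stocks exceed a fixed multiple of $|\log(1-\rho)|$. The scaled workload then converges to a reflected Brownian motion, and the scaled buffer levels converge in finite-dimensional distributions (from an empty start) and in steady state. If the stocks are also $O((1-\rho)^{-1})$, the limiting buffer levels are not a function of the workload. Inside a certain cone they have two possible values, and the value taken records the edge through which the workload last entered.

No constant safety-stocks, of any size, make the policy asymptotically optimal, although deleting one term from the rule does. In heavy traffic the cost is not quasi-convex in the safety-stocks.

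For symmetric networks with deterministic arrivals we compute the limiting cost up to one constant, which we bound. For the service rates of the original example, the best safety-stock above the logarithmic floor is about one third of the mean workload. For another choice of symmetric rates, the best safety-stocks above the floor are unequal.

## 1 Introduction

A common approach to network control is to solve a problem posed in terms of workload, and then to use safety-stocks to implement the solution. The implementation has two tasks. It must keep the stations busy, and it must store the workload in the cheapest buffers. Thresholds of order $|\log(1-\rho)|$ are known to suffice in many models [2, 4, 17, 18].

Henderson, Meyn and Tadić [11] illustrate this approach on the Kumar–Seidman–Rybko–Stolyar (KSRS) network [15, 20]. Under their *affine policy*, a station favors its exit buffer unless the work immediately available to the other station is below a safety-stock. They state that logarithmic stocks make this rule approximately optimal in heavy traffic. They then tune the stocks by a cutting plane method, which relies on convexity of the cost. The best stock in their experiment is surprisingly large: it corresponds to about 11 jobs in an entry buffer, when the mean population of the whole network is 17.6.

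This paper asks where that policy stores the workload. The answer is that it depends on the past. For a cone of workload values the policy sustains two different buffer configurations, and neither is the cheapest one. The network keeps its configuration until the workload crosses the far edge of the cone, and then jumps to the other. The limit is thus a *relay*, in the sense of hysteresis theory [13], driven by a reflected Brownian motion. Theorems 3.2 and 3.3 establish this when the exit buffers are slow and the stocks are above a logarithmic floor.

Conventional limit theorems rest on state space collapse, in which the limiting queue length is a function of the current workload [3, 22]. Several kinds of unconventional behavior are known. Brownian models can fail to exist [7]. Non-Brownian limits or jumps arise in deterministic networks [21], in a closed analog of the KSRS network with equal service rates [10], and in the open network of [14]. Bistability is studied for a many-server fluid model in [19].

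The closest result that we know is that of Atar and Cohen [1], who obtain Walsh Brownian motion for a server that favors the shortest queue. There too the workload does not determine the queue lengths. However, that limit is continuous, and its branch is selected at the origin by microscopic randomness whose law is not identified. Here the branch changes away from the origin and is an explicit functional of the workload path. The limit depends only on first and second moments, and the convergence extends to the steady-state cost. We know of no earlier heavy-traffic theorem of this form.

The limit makes it possible to analyze the search for safety-stocks. Theorem 4.1 shows that the affine policy loses a constant factor for every choice of stocks, so the optimality statement in [11] fails for this particular rule. Theorem 4.2 shows that the cost is not quasi-convex. It also shows that in symmetric networks logarithmic stocks above the floor are beaten by stocks of order $(1-\rho)^{-1}$. Theorem 4.3 locates the best stocks in a solvable case.

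Section 2 describes the model and analyzes the workload. The relay limit is obtained in Section 3 and applied to safety-stock selection in Section 4. Section 5 lists open questions.

## 2 Network model & workload

### 2.1 The 2-parameter model

Station 1 serves buffers 1 and 4, and Station 2 serves buffers 2 and 3. The routes are $1\to2$ and $3\to4$. We use the discrete-time model of [11], indexed by a small parameter $\epsilon>0$.

**The KSRS Model**

For $\ell=1,3$ and $k\ge0$,
$$
\begin{aligned}
Q_\ell(k+1)&=Q_\ell(k)-S_\ell(k+1)U_\ell(k)+A_\ell(k+1),\\
Q_{\ell+1}(k+1)&=Q_{\ell+1}(k)-S_{\ell+1}(k+1)U_{\ell+1}(k)+S_\ell(k+1)U_\ell(k).
\end{aligned}\tag{1}
$$
Three assumptions are in force throughout the paper.

**A1** The sequences $S_1,\dots,S_4,A_1,A_3$ are i.i.d. and mutually independent. The law of $S_\ell$ does not depend on $\epsilon$. It is supported in $[0,\bar\mu_\ell]$, has an atom at zero, and has mean $\mu_\ell=1/m_\ell>0$. The arrivals are nonnegative and bounded uniformly in $\epsilon$. Their means are $\alpha_\ell$, and their variances converge to $\sigma_\ell^2\ge0$.

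**A2** The exit buffers are slow: $\min(m_2,m_4)>\max(m_1,m_3)$.

**A3** The loads $\rho_1=m_1\alpha_1+m_4\alpha_3$ and $\rho_2=m_2\alpha_1+m_3\alpha_3$ satisfy $\rho_i=1-\epsilon\delta_i$, for fixed $\delta_i>0$.

These assumptions cover the two-point distributions of [11], and the rates of its Case I.

Buffer $\ell$ is *ready* if $Q_\ell\ge\bar\mu_\ell$. For Bernoulli services and integer arrivals this just means nonempty. A policy chooses $U(k)\in\{0,1\}^4$ on the basis of the history $\mathcal F_k$. It serves only ready buffers, and at most one per station. Its cost is
$$
\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathsf E|Q(k)|,\qquad Q(0)=0,
$$
where $|\cdot|$ is the $\ell_1$-norm. Let $\gamma^*_\epsilon$ denote the infimum of the cost over all policies.

The indices $i$ and $j=3-i$ always denote the two stations. The *feeder* of Station 1 is buffer 3, and the feeder of Station 2 is buffer 1. The feeder of Station $i$ is therefore served at Station $j$. The work for Station $i$ held in its feeder is denoted $X_i$, and the work in its exit buffer is denoted $Y_i$:
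$$
X_1=m_4Q_3,\qquad X_2=m_2Q_1,\qquad Y_1=m_4Q_4,\qquad Y_2=m_2Q_2 .
$$
Put $a_1=m_1/m_2<1$ and $a_2=m_3/m_4<1$. The *immediate workload* $V$ and the *workload* $W=\Xi Q$ are
$$
V_i=Y_i+a_iX_j,\qquad W_i=X_i+V_i. \tag{2}
$$
The map $Q\mapsto(W,X)$ is linear and invertible. Writing $x_i^\circ(w)=(w_i-a_iw_j)/(1-a_1a_2)$, direct substitution gives
$$
(1-a_1a_2)\big(X_i-x_i^\circ(W)\big)=a_iY_j-Y_i, \tag{3}
$$
$$
|Q|=\frac{W_1}{m_4}+\frac{W_2}{m_2}-\frac{m_3X_1+m_1X_2}{m_2m_4}. \tag{4}
$$

### 2.2 Safety-stock policies

**Affine and Exit-Buffer Policies**

Fix safety-stocks $\bar w\in\mathbb R_+^2$. Station $j$ serves the feeder of Station $i$ if that feeder is ready, and if either $Z_i\le\bar w_i$ or the exit buffer of Station $j$ is not ready. Otherwise it serves its exit buffer, if that is ready.

(i) The *affine policy* uses $Z_i=V_i$. Its cost is denoted $\gamma_\epsilon(\bar w)$.

(ii) The *exit-buffer policy* uses $Z_i=Y_i$.

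The affine policy is rule (13) of [11], whose switching-curve condition is vacuous in Case I. At Station 1 it tests whether $m_2Q_2+m_3Q_3\le\bar w_2$. The exit-buffer policy omits the term $m_3Q_3$. It has the form described in the introduction of [11], following [16], and related threshold rules are studied in [12]. We use it as a benchmark.

### 2.3 Workload in heavy traffic

Let $I_i(k)$ be the indicator that Station $i$ is idle. Under any policy,
$$
W(k)=W(0)+N(k)+\sum_{l<k}I(l),\qquad N(k)=M(k)-\epsilon\delta k, \tag{5}
$$
where $M$ is a martingale. The increment of $M_1$ is
$$
m_1(A_1-\alpha_1)+m_4(A_3-\alpha_3)+(1-m_1S_1)U_1+(1-m_4S_4)U_4,
$$
and that of $M_2$ is analogous. A superscript $\epsilon$ on a process denotes diffusion scaling, as in $Q^\epsilon(t)=\epsilon Q(\lfloor t/\epsilon^2\rfloor)$.

By A2 and A3 the arrival rates have positive limits $\alpha^0_\ell$. Put
$$
\zeta=(m_1\alpha_1^0,\;m_2\alpha_1^0,\;m_3\alpha_3^0,\;m_4\alpha_3^0),\qquad \eta_\ell^2=\mathrm{Var}(m_\ell S_\ell)>0 .
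$$
Define the positive definite matrix $\Sigma$ by
$$
\begin{aligned}
\Sigma_{11}&=m_1^2\sigma_1^2+m_4^2\sigma_3^2+\zeta_1\eta_1^2+\zeta_4\eta_4^2,\\
\Sigma_{22}&=m_2^2\sigma_1^2+m_3^2\sigma_3^2+\zeta_2\eta_2^2+\zeta_3\eta_3^2,\\
\Sigma_{12}&=m_1m_2\sigma_1^2+m_3m_4\sigma_3^2 .
\end{aligned}
$$
Let $\widehat N$ be a Brownian motion with drift $-\delta$ and covariance $\Sigma$, independent of $\widehat W(0)$. The Brownian workload model is
$$
\widehat W_i(t)=\widehat W_i(0)+\widehat N_i(t)+\max_{s\le t}\big(\widehat W_i(0)+\widehat N_i(s)\big)^- .
$$
Two copies driven by the same $\widehat N$ coincide after a finite time. There is a stationary version indexed by $t\in\mathbb R$. Its law at a fixed time is absolutely continuous, has full support in $\mathbb R^2_+$, and has exponential marginals with means $\Sigma_{ii}/(2\delta_i)$.

**Lemma 2.1** *Consider any family of policies and random initial states. Suppose that $W^\epsilon(0)\Rightarrow\widehat W(0)$, and that $\epsilon Q^\epsilon(t)\to0$ in probability for each $t$. Then $(W^\epsilon(0),N^\epsilon)\Rightarrow(\widehat W(0),\widehat N)$.*

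*Proof.* Write the conditional mean increment in (1) as $\alpha+BU(k)$. The matrix $B$ is invertible, and $Q(k)-Q(0)-\alpha k-B\sum_{l<k}U(l)$ is a martingale with bounded increments. Hence
$$
\epsilon^2\sum_{l<t/\epsilon^2}U(l)\to-B^{-1}\alpha^0t=\zeta t\quad\text{in probability.}
$$
By A1 and $U_\ell^2=U_\ell$, the conditional covariance of an increment of $M$ is affine in $U$. The predictable covariation of $M^\epsilon$ therefore converges to $\Sigma t$. Its jumps are $O(\epsilon)$, so the martingale central limit theorem [8, Theorem 7.1.4] gives $N^\epsilon\Rightarrow\widehat N$. The same argument applies conditionally on $\mathcal F_0$-events whose probabilities are bounded below, which gives the independence. ∎

We next show that both policies prevent starvation. The proof uses the exponential drift method of Hajek [9], and a perturbed Lyapunov function in the spirit of [18]. For $0\le v\le\bar w_i$ let
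$$
D_i^v=\min(v-Z_i,\;X_i).
$$

**Proposition 2.2** *There are constants $K,C$, independent of $\epsilon$ and $\bar w$, such that the following hold for either policy when $\bar w_1,\bar w_2\ge L:=K\log(1/\epsilon)$ and $\epsilon$ is small.*

(i) *From any initial state, with probability $1-O(\epsilon^{1/2})$,*
$$
D_i^v(k)<L/2\quad\text{for all } i,\quad v\in\{L,\bar w_i\},\quad CD_i^v(0)\le k\le\epsilon^{-5/2}. \tag{6}
$$

(ii) *If $W^\epsilon(0)\Rightarrow\widehat W(0)$, then $W^\epsilon\Rightarrow\widehat W$.*

(iii) *From the empty state, $\limsup_n n^{-1}\sum_{k<n}\mathsf E|W(k)|^2\le C\epsilon^{-2}$.*

*Proof.* Let $c_0=\max_\ell m_\ell\cdot\max_\ell\bar\mu_\ell$. A buffer is ready whenever the corresponding $X_i$ or $Y_i$ is at least $c_0$. Let $\beta$ bound the increments of $X_i$ and $Z_i$, and put $d=\min_i(1/a_i-1)>0$.

If $D_i^v\ge c_0$, the feeder of Station $i$ is served. This moves work from $X_i$ to $Z_i$ at mean rate $1/a_j$. Work arrives to $X_i$ at mean rate at most one, and leaves $Z_i$ at mean rate at most one. So both terms in the minimum have drift at most $-d$, and hence so does $D_i^v$.

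Set $\theta=d/(2\beta^2)$ and $r=\theta d/2$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain in every state
$$
\mathsf E\big[e^{\theta D_i^v(k+1)}\mid\mathcal F_k\big]\le(1-r)e^{\theta D_i^v(k)}+e^{\theta(c_0+\beta)}. \tag{7}
$$
Take $K=6/\theta$. For $k\ge\theta D_i^v(0)/r$, iterating (7) and applying Markov's inequality gives $\mathsf P\{D_i^v(k)\ge L/2\}=O(\epsilon^3)$. A union bound proves (i).

If Station $i$ is idle then $Y_i,X_j<c_0$, so $Z_i\le V_i\le2c_0$. Consequently
$$
I_i=1\ \text{ and }\ W_i\ge L\quad\Longrightarrow\quad D_i^L\ge L-2c_0. \tag{8}
$$
Since $D_i^L(0)\le L$, on the event (6) the station idles at a time $l\in[CL,\epsilon^{-5/2}]$ only if $W_i(l)<L$. Apply (5) at the last idle time before $k$. For $k\le\epsilon^{-5/2}$ this gives the upper bound in
$$
0\le\sum_{l<k}I_i(l)-\max_{l\le k}\big(W_i(0)+N_i(l)\big)^-\le (C+1)L+1 .
$$
The lower bound holds because $W_i\ge0$. Doob's inequality now verifies the hypothesis of Lemma 2.1, and continuity of the reflection map proves (ii).

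For (iii), let $H=r^{-1}e^{\theta(D_i^L-L+2c_0)}$, which is at most $\bar H=r^{-1}e^{2\theta c_0}$. By (5) and (7), the drift of $W_i+H$ is at most
$$
-\epsilon\delta_i+I_i-rH+O(\epsilon^6).
$$
By (8), this is at most $-\epsilon\delta_i/2$ when $W_i\ge L$. Let $F=(W_i+H-L-\bar H)^+$. The increments of $W_i+H$ are bounded, so Taylor's formula bounds the drift of $F^3$ by
$$
-\tfrac32\epsilon\delta_iF^2+O(F+1)\le-\epsilon\delta_iF^2+O(1/\epsilon).
$$
Summing over time proves (iii). ∎

## 3 Hysteresis in Heavy Traffic

This section concerns the affine policy, with stocks that depend on $\epsilon$ and satisfy
$$
\bar w_1,\bar w_2\ge L,\qquad\epsilon\bar w\to b\in[0,\infty]^2. \tag{9}
$$
Logarithmic stocks correspond to $b=0$.

### 3.1 The relay model

For $w\in\mathbb R_+^2$ define
$$
\overline x_i(w)=(w_i-b_i)^+,\qquad
\underline x_i(w)=\min\Big\{\overline x_i(w),\frac{w_j\wedge b_j}{a_j}\Big\},
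$$
$$
w_i^\dagger=b_i+\frac{b_j}{a_j},\qquad u_i(w)=(w_i-w_i^\dagger)^+ .
$$
Introduce the relatively open sets
$$
\mathsf R_i=\{u_i<a_iu_j\},\qquad \mathsf G_i=\{u_j>a_ju_i\},\qquad \mathsf C_b=\mathsf G_1\cap\mathsf G_2 .
$$
We have $\mathsf R_i\subset\mathsf G_i$ and $\mathsf R_j\cap\mathsf G_i=\emptyset$. The quadrant is the union of $\mathsf R_1$, $\mathsf R_2$, $\{u=0\}$ and the closure of $\mathsf C_b$.

For finite $b$, the set $\mathsf C_b$ is the translate by $w^\dagger$ of the cone
$$
\mathsf C_0=\{w:\ w_1>a_1w_2,\ w_2>a_2w_1\}.
$$
Its $i$th *edge* is $\{u_i=a_iu_j>0\}$, which borders $\mathsf R_i$. If a component of $b$ is infinite, then $u\equiv0$ and the sets $\mathsf R_i,\mathsf G_i,\mathsf C_b$ are empty.

**The Relay Model**

The path $\widehat W$ is in *mode $i$* at time $t$ if there is $s\le t$ with $\widehat W(s)\in\mathsf R_i$ and $\widehat W([s,t])\subset\mathsf G_i$. Let $\chi_i(t)$ be the indicator of this event. Put
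$$
\widehat X_i(t)=\underline x_i(\widehat W(t))+\chi_i(t)\,u_i(\widehat W(t)), \tag{10}
$$
and let $\widehat Q(t)$ be the buffer vector with coordinates $(\widehat W(t),\widehat X(t))$.

Thus mode $i$ is switched on in $\mathsf R_i$ and survives in $\mathsf G_i$. The modes exclude each other because $\mathsf R_j\cap\mathsf G_i=\emptyset$. When $b=0$, modes 1 and 2 give respectively
$$
\widehat Q=\Big(0,\ \frac{\widehat W_2-a_2\widehat W_1}{m_2},\ \frac{\widehat W_1}{m_4},\ 0\Big)
\qquad\text{and}\qquad
\widehat Q=\Big(\frac{\widehat W_2}{m_2},\ 0,\ 0,\ \frac{\widehat W_1-a_1\widehat W_2}{m_4}\Big).
$$
In this case one station holds all the jobs on the diffusion scale, while the other operates on its safety-stock.

Call a time $t$ *regular* if $u(\widehat W(t))=0$ or $\chi_1(t)+\chi_2(t)=1$.

**Lemma 3.1** *Fix $t>0$. Almost surely on the event $\widehat W([0,t])\not\subset\mathsf C_b$, the time $t$ is regular. If in addition $\widehat W(t)\in\mathsf C_b$, then the last entrance to $\mathsf C_b$ was through an edge, and the mode is the index of that edge.*

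*Proof.* If $s>0$ and $\widehat W(s)\in(0,\infty)^2$, then $\widehat W=\widehat W(p)+\widehat N-\widehat N(p)$ on some interval $[p,p']$ around $s$ with rational endpoints. Null events for Brownian motion therefore transfer to $\widehat W$ in the open quadrant. In particular, $\widehat W(t)\notin\partial\mathsf C_b$ a.s., and so it is enough to treat the case $\widehat W(t)\in\mathsf C_b$.

Let $s<t$ be the last time before $t$ at which the path is outside $\mathsf C_b$. Suppose that $\widehat W(s)=0$. Both coordinates of $\widehat W$ are positive on $(s,t]$, so both coordinates of $\widehat N$ attain their minimum over $[0,t]$ at $s$. The convex hull of $\widehat N([0,t])$ then has a corner. But the convex hull of a planar Brownian path run for a fixed time a.s. has a $C^1$ boundary [6]. This applies to $\widehat N$ by a linear change of variables and Girsanov's theorem. Hence $\widehat W(s)\neq0$, and $\widehat W(s)$ lies in the open quadrant.

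We have $s>0$, since a Brownian motion started on the boundary of a half-plane leaves the closed half-plane at once. We have $\widehat W(s)\ne w^\dagger$, since points are polar. So $\widehat W(s)$ lies on an edge, say the $i$th.

Near $\widehat W(s)$ every point is in $\mathsf G_i$, and $u_i-a_iu_j$ is a nonconstant affine function. The minimum of a Brownian motion over a fixed interval has no atoms. Thus $(u_i-a_iu_j)(\widehat W)$, which vanishes at $s$, a.s. has no local minimum there. It is positive just after $s$, so it takes negative values arbitrarily soon before $s$. At those times the path is in $\mathsf R_i$, and hence $\chi_i(t)=1$. ∎

### 3.2 Convergence of the buffer levels

**Theorem 3.2** *Suppose that A1–A3 and (9) hold, and that $W^\epsilon(0)\Rightarrow\widehat W(0)$. Along any sequence $\epsilon\to0$, the networks can be realized on one probability space so that:*

(i) *$W^\epsilon\to\widehat W$ a.s., uniformly on compact sets.*

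(ii) *For each $t>0$, $Q^\epsilon(t)\to\widehat Q(t)$ a.s. on the event $\widehat W([0,t])\not\subset\mathsf C_b$.*

*In particular, for an initially empty network the finite-dimensional distributions of $Q^\epsilon$ converge to those of $\widehat Q$.*

*Proof.* Let $E_\epsilon$ be the event that (6) holds, and that every window of $\lceil\epsilon^{-3/2}\rceil$ steps in $[0,\epsilon^{-5/2}]$ brings at least $\frac12\alpha_\ell^0\epsilon^{-3/2}$ arrivals to buffer $\ell$, for $\ell=1,3$. By Proposition 2.2 and Hoeffding's inequality, $(W^\epsilon,\mathbb I_{E_\epsilon})\Rightarrow(\widehat W,1)$. Apply Skorokhod's representation to this pair, and sample the remaining variables from their conditional laws. This gives (i), and $E_\epsilon$ holds eventually.

Fix such a sample point and write $w=\widehat W$. By Lemma 3.1, it suffices to prove that $X^\epsilon(t)\to\widehat X(t)$ at every regular $t>0$. Below, every $o(1)$ is uniform on compact subsets of $(0,\infty)$, and the functions $\overline x,\underline x,x^\circ$ are evaluated along $w$.

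**Step 1: Service epochs.** For the affine policy, $D_i^{\bar w_i}=X_i-(W_i-\bar w_i)^+$. Its initial value is $O(1/\epsilon)$, so (6) gives
$$
X_i^\epsilon\le\overline x_i+o(1). \tag{11}
$$

An *$i$-epoch* is a scaled time at which the feeder of Station $i$ is served. Between epochs, $X_i$ changes only through arrivals. Since $X_i\le W_i=O(1/\epsilon)$ on compact sets of scaled time, each of the windows above that lies in such a set contains an $i$-epoch. So if $t'$ is the last $i$-epoch before a time $t$,
$$
t-t'=o(1),\qquad X_i^\epsilon(t)\ge X_i^\epsilon(t')-O(\epsilon). \tag{12}
$$

Call an $i$-epoch a *safety epoch* if $Z_i\le\bar w_i$, and a *default epoch* otherwise. At a safety epoch, (2) gives
$$
X_i^\epsilon\ge\overline x_i-o(1). \tag{13}
$$
At a default epoch $Y_j<c_0$, so $a_jX_i^\epsilon=w_j-X_j^\epsilon+o(1)$. Using (11) for the lower bound and (3) for the upper bound,
$$
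\frac{w_j\wedge b_j}{a_j}-o(1)\le X_i^\epsilon\le x_i^\circ+o(1). \tag{14}
$$

**Step 2: Bounds that do not depend on the past.** By (12)–(14), at all times
$$
X_i^\epsilon\ge\underline x_i-o(1). \tag{15}
$$
If $X_i^\epsilon(t)\to\overline x_i$, then (2) gives $a_iX_j^\epsilon(t)\le w_i\wedge b_i+o(1)$. Together with (11) and (15), this shows that
$$
X_i^\epsilon(t)\to\overline x_i\quad\Longrightarrow\quad X_j^\epsilon(t)\to\underline x_j. \tag{16}
$$

Suppose that $u(w(t))=0$. If $w_2\le b_2$, then $\underline x_2=\overline x_2=0$. If $w_2>b_2$, then $u_1=0$ gives $\underline x_1=\overline x_1$. In either case (11), (15) and (16) yield $X^\epsilon(t)\to\underline x=\widehat X(t)$.

**Step 3: Memory.** Suppose that the mode at time $t$ is $i$, so that $b$ is finite. With $\tilde u=w-w^\dagger$ we have the identities
$$
x_i^\circ-\frac{b_j}{a_j}=\frac{\tilde u_i-a_i\tilde u_j}{1-a_1a_2},\qquad
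w_i-b_i-x_i^\circ=\frac{a_i(\tilde u_j-a_j\tilde u_i)}{1-a_1a_2}.
$$
On $\mathsf G_i$ we have $\tilde u_j=u_j>0$, $\tilde u_i\le u_i$ and $w_j>b_j$. Therefore
$$
x_i^\circ<\frac{w_j\wedge b_j}{a_j}\ \text{ on }\mathsf R_i,\qquad
x_i^\circ<\overline x_i=\underline x_i+u_i\ \text{ on }\mathsf G_i. \tag{17}
$$

Since $\mathsf R_i$ is open, we may choose $s\in(0,t)$ with $w(s)\in\mathsf R_i$ and $w([s,t])\subset\mathsf G_i$. The first inequality in (17) is incompatible with (14). So for small $\epsilon$, the first $i$-epoch after $s$ is a safety epoch.

Let $g>0$ be the minimum of $\overline x_i-x_i^\circ$ over $[s,t]$. Consider two consecutive $i$-epochs in $[s,t]$, of which the first is a safety epoch. By (12), (13) and the continuity of $w$, at the second epoch
$$
X_i^\epsilon\ge x_i^\circ+g-o(1).
$$
This rules out (14), so the second epoch is also a safety epoch. The errors do not accumulate, because (13) holds afresh at each safety epoch.

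By induction, every $i$-epoch in $[s,t]$ is a safety epoch. Then (11)–(13) give $X_i^\epsilon(t)\to\overline x_i$, and (16) gives $X_j^\epsilon(t)\to\underline x_j$. By (17), these limits agree with (10). ∎

### 3.3 Steady state

Let $\widehat Q^b$ denote $\widehat Q(0)$ for the stationary version of $\widehat W$, with the modes defined from the whole past. Put $\Gamma(b)=\mathsf E|\widehat Q^b|$.

**Theorem 3.3** *Suppose that A1–A3 hold and $Q(0)=0$.*

(i) *Under (9), for every continuous $f$ of at most linear growth,*
$$
\lim_{\epsilon\to0}\ \limsup_{n\to\infty}\Big|\frac1n\sum_{k<n}\mathsf Ef(\epsilon Q(k))-\mathsf Ef(\widehat Q^b)\Big|=0 .
$$

(ii) *The function $\Gamma$ is continuous on $[0,\infty]^2$, and*
$$
\sup_{\bar w\in[L,\infty)^2}\big|\epsilon\gamma_\epsilon(\bar w)-\Gamma(\epsilon\bar w)\big|\to0 .
$$

(iii) *For finite $b$ and almost every $w\in\mathsf C_b$, each mode has positive conditional probability given $\widehat W(0)=w$. Hence $\widehat Q^b$ is not a measurable function of its workload.*

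*Proof.* (i) Take a sequence $\epsilon\to0$. For each $\epsilon$, choose $n\ge\epsilon^{-3}$ that attains the upper limit to within $\epsilon$. Let $\tau$ be independent of the network and uniform on $\{0,\dots,n-1\}$. By Proposition 2.2 (iii), we may take $n$ so large that $\epsilon Q(\tau)$ has bounded second moments. It is therefore enough to treat bounded $f$, and a subsequence along which $\epsilon Q(\tau)$ converges in law. Note that
$$
\big\|\mathrm{Law}\,Q(\tau+k)-\mathrm{Law}\,Q(\tau)\big\|_{TV}\le k/n\to0\qquad\text{for }k=O(\epsilon^{-2}). \tag{18}
$$

Apply Theorem 3.2 to the network restarted at $\tau$. Couple the limiting workload with a stationary copy driven by the same $\widehat N$ on $[0,\infty)$. Let $F_T$ be the event that the copies agree on $[T/2,T]$, and that their first coordinate vanishes somewhere in that interval. Then $\mathsf P(F_T)\to1$ as $T\to\infty$.

On $F_T$, Lemma 3.1 shows that $T$ is regular for the path restricted to $[T/2,T]$. The modes exclude each other, so extending this path into the past does not change $\widehat Q(T)$. The two copies therefore give the same $\widehat Q(T)$. By (18),
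$$
\limsup_{\epsilon\to0}\big|\mathsf Ef(\epsilon Q(\tau))-\mathsf Ef(\widehat Q^b)\big|\le2\|f\|_\infty\mathsf P(F_T^c).
$$
Now let $T\to\infty$.

(ii) By (i), $\epsilon\gamma_\epsilon(\bar w)\to\Gamma(b)$ along every sequence satisfying (9), and every $b$ is the limit of such a sequence. A diagonal argument gives continuity of $\Gamma$. Compactness of $[0,\infty]^2$ then gives uniformity.

(iii) With positive probability, $\widehat W(-1)\in\mathsf R_i\cap(0,\infty)^2$. The set $\mathsf G_i\cap(0,\infty)^2$ is open and convex, and contains $\mathsf C_b$. Brownian motion killed on leaving this set has a strictly positive transition density. So $\mathsf P\{\chi_i(0)=1,\ \widehat W(0)\in E\}>0$ for every $E\subset\mathsf C_b$ of positive Lebesgue measure. The two modes give different values in (10). ∎

## 4 The Choice of Safety-Stocks

In this section $\widehat W$, $\widehat X$ and $\chi$ without a time argument denote stationary values at time zero.

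### 4.1 The optimality gap

We first recall the effective cost $\bar c(w)=\min\{|q|:q\ge0,\ \Xi q=w\}$. Let
$$
\lambda=\frac{(m_2-m_3,\ m_4-m_1)}{m_2m_4-m_1m_3},
$$
which is positive by A2. For $w=\Xi q$,
$$
\begin{aligned}
|q|&=\langle\lambda,w\rangle+\lambda_1m_1q_2+\lambda_2m_3q_4\\
&=w_1/m_4+(1-m_1/m_4)q_1+q_2\\
&=w_2/m_2+(1-m_3/m_2)q_3+q_4 .
\end{aligned}\tag{19}
$$
Consider the state with workload $w$ and $X_i=x_i^*(w):=\big(\min\{x_i^\circ(w),w_j/a_j\}\big)^+$. It has $q_2=q_4=0$ on $\mathsf C_0$. Off $\mathsf C_0$ it has either $q_1=q_2=0$ or $q_3=q_4=0$. By (19) this state is optimal, and
$$
\bar c(w)=\max\{\langle\lambda,w\rangle,\ w_1/m_4,\ w_2/m_2\}.
$$
Put $\Gamma_*=\mathsf E\,\bar c(\widehat W)$.

Part (i) of the next theorem is a benchmark of a familiar kind (compare [2, 4, 5, 17]). The main assertion is (ii), which places no restriction on the stocks.

**Theorem 4.1** *Suppose that A1–A3 hold.*

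(i) *We have $\epsilon\gamma_\epsilon^*\to\Gamma_*$. The exit-buffer policy with $\bar w=(L,L)$ attains this limit.*

(ii) *For the affine policy,*
$$
\liminf_{\epsilon\to0}\ \inf_{\bar w\in\mathbb R_+^2}\frac{\gamma_\epsilon(\bar w)}{\gamma_\epsilon^*}>1 .
$$

*Proof.* **Step 1: The exit-buffer policy.** Use the construction and the epochs from the proof of Theorem 3.2. Relation (12) remains valid. At a safety epoch $Y_i\le L$, so (3) gives $X_i^\epsilon\ge x_i^\circ-o(1)$. At a default epoch $Y_j<c_0$, so (6) gives $X_j<L/2$, and then (2) gives $X_i^\epsilon\ge w_j/a_j-o(1)$.

Hence $X_i^\epsilon\ge x_i^*-o(1)$ at all positive times. By (4) and the definition of $\bar c$, we have $|Q^\epsilon(t)|\to\bar c(\widehat W(t))$. The proof of Theorem 3.3 (i) now shows that the scaled cost converges to $\Gamma_*$.

**Step 2: A lower bound.** Consider any sequence of policies whose costs, multiplied by $\epsilon$, converge to some $\Gamma_0<\infty$. Choose $\tau$ uniform on $\{0,\dots,n-1\}$, with $n\ge\epsilon^{-3}$ so large that $\epsilon\mathsf E|Q(\tau)|\le\Gamma_0+o(1)$. Along a subsequence, $\epsilon Q(\tau)\Rightarrow Q^\infty$ with $\mathsf E|Q^\infty|\le\Gamma_0$.

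By (18), Lemma 2.1 applies to the network restarted at $\tau$. By (5),
$$
W_i(\tau+k)\ge\max_{l\le k}\big(N_i(\tau+k)-N_i(\tau+l)\big).
$$
Take $k=\lfloor T/\epsilon^2\rfloor$, and pass to joint weak limits as $\epsilon\to0$ and then $T\to\infty$. This gives a coupling in which $\Xi Q^\infty\ge\widehat W$. Thus
$$
|Q^\infty|\ge\bar c(\Xi Q^\infty)\ge\bar c(\widehat W), \tag{20}
$$
and so $\Gamma_0\ge\Gamma_*$. This proves (i).

If $\Gamma_0=\Gamma_*$, then equality holds a.s. in (20). By (19), this has two consequences for the support of $Q^\infty$.

(a) It contains no point with $q_1,q_3>0$ and $q_2+q_4>0$.

(b) It contains every point $(q_1,0,q_3,0)$ with $q_1,q_3>0$. Indeed, $\widehat W$ has full support, and on $\{\widehat W\in\mathsf C_0\}$ the first line of (19) forces $\Xi Q^\infty=\widehat W$ and $Q_2^\infty=Q_4^\infty=0$.

**Step 3: The affine policy leaves the cheapest states.** Suppose that (ii) fails. Then (a) and (b) hold for a sequence of affine policies, and we may assume that $\epsilon\bar w\to b\in[0,\infty]^2$. Choose $q^0=(q_1,0,q_3,0)$ with $q_1,q_3>0$, $m_1q_1\ne b_1$ and $m_3q_3\ne b_2$.

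There is a closed ball $O$ around $q^0$, on which the first and third coordinates are positive, with the following property for small $\epsilon$. While $\epsilon Q\in O$, both feeders are ready and each test $V_i\le\bar w_i$ has a fixed outcome. Since increments are bounded, we may choose $h>0$ and a smaller open ball $O'$ around $q^0$ such that, from $O'$, the process $\epsilon Q$ stays in $O$ for $k_\epsilon=\lfloor h/\epsilon\rfloor$ steps. We take the radius of $O'$ below $\mu_2h/4$.

We claim that there are $c,p>0$ such that, from any state with $\epsilon Q\in O'$ and for small $\epsilon$,
$$
\mathsf P\{\epsilon Q_2(k_\epsilon)+\epsilon Q_4(k_\epsilon)\ge c\}\ge p. \tag{21}
$$

If $V_1\le\bar w_1$ on $O$, then buffer 3 is always served. So $Q_4$ dominates a random walk with drift $\mu_3-\mu_4>0$, and (21) follows. The case $V_2\le\bar w_2$ is the same.

In the remaining case both stations give priority to their exit buffers, and we use the blocking mechanism of [15, 20].

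- While both exit buffers are ready, they are served and not fed. With probability tending to one, this ends within $k_\epsilon/3$ steps.
- If neither is ready, both feeders are served. At most $\lceil\bar\mu_2/\mu_1\rceil$ steps with $S_1\ge\mu_1$ and $S_3=0$ make buffer 2 ready and leave buffer 4 unready. By A1, this has probability bounded below.
- If exactly one is ready, say buffer 2, then buffers 1 and 2 are served and $Q_4$ is frozen. Then $Q_2$ follows a random walk with drift $\mu_1-\mu_2>0$. With probability bounded below, this walk never falls below its starting point and grows linearly.

This proves (21). By (b), $\liminf\mathsf P\{\epsilon Q(\tau)\in O'\}>0$. By (18) and (21), the law of $Q^\infty$ therefore charges the closed set $O\cap\{q_2+q_4\ge c\}$. This contradicts (a). ∎

### 4.2 The shape of the cost

Call a family of stocks in $[L,\infty)^2$ *asymptotically best* if the ratio of its cost to $\inf_{[L,\infty)^2}\gamma_\epsilon$ tends to one. By Theorem 3.3 (ii), every limit point of $\epsilon\bar w$ is then a minimizer of $\Gamma$ on $[0,\infty]^2$.

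Call the network *symmetric* if $m_1=m_3$, $m_2=m_4=m$, $\delta_1=\delta_2$ and $\Sigma_{11}=\Sigma_{22}$. In this case write $a=a_1=a_2$ and $\omega=\mathsf E\widehat W_i$. Equation (4) becomes
$$
\Gamma(b)=\frac1m\Big(2\omega-a\,\mathsf E[\widehat X_1+\widehat X_2]\Big). \tag{22}
$$

**Theorem 4.2** *Suppose that A1–A3 hold.*

(i) *For all small $\epsilon$, the cost $\gamma_\epsilon$ is not quasi-convex on $[L,\infty)^2$.*

(ii) *In a symmetric network,*
$$
\Gamma(0,0)-\Gamma(\infty,0)\ge\frac{1-a}{2m}\,\mathsf E\big[\widehat W_1\wedge\widehat W_2;\ \widehat W\notin\mathsf C_0\big]>0 .
$$
*Consequently, asymptotically best stocks satisfy $\liminf\epsilon\max(\bar w_1,\bar w_2)>0$.*

*Proof.* (i) At $b=(\infty,\infty)$ we have $\widehat X=0$. At $b=(\infty,0)$ and at $b=(0,\infty)$ we have $\widehat X\neq0$ a.s. By (4), $\Gamma(\infty,\infty)$ exceeds both $\Gamma(\infty,0)$ and $\Gamma(0,\infty)$. So for large $R$, by continuity, $\Gamma$ is strictly larger at the midpoint of $(R,1/R)$ and $(1/R,R)$ than at either endpoint. Theorem 3.3 (ii) transfers this to $\gamma_\epsilon$.

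(ii) Take $b=0$ and put $\Delta(t)=\widehat W_1(t)-\widehat W_2(t)$. Almost surely, $\widehat X_1+\widehat X_2$ equals $\widehat W_1\wedge\widehat W_2$ off $\mathsf C_0$. On $\mathsf C_0$ it equals
$$
\tfrac12(\widehat W_1+\widehat W_2)+\tfrac12(\chi_1-\chi_2)\Delta(0).
$$
We show that the last term makes a nonpositive contribution to the mean.

For $w\in\mathsf C_0$ let $g_t(w)=\mathsf E_w[\Delta(t);\ \widehat W([0,t])\subset\mathsf C_0]$. By symmetry, $g_t$ vanishes on the diagonal. By the strong Markov property, paths that reach the diagonal contribute nothing to $g_t(w)$. Hence $(w_1-w_2)g_t(w)\ge0$.

On $\{\widehat W(0)\in\mathsf C_0\}$, let $s<0$ be the last time outside $\mathsf C_0$, and let $s_h$ be the first point of $h\mathbb Z$ strictly after $s$. The event $\{s_h=-kh\}$ is the intersection of an event determined by time $-kh$ with $\{\widehat W([-kh,0])\subset\mathsf C_0\}$. Applying the Markov property at time $-kh$ and summing over $k\ge0$ gives
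$$
\mathsf E\big[\mathrm{sgn}(\Delta(s_h))\,\Delta(0);\ \widehat W\in\mathsf C_0\big]\ge0 .
$$
By Lemma 3.1, $\mathrm{sgn}(\Delta(s_h))\to\chi_2-\chi_1$ as $h\to0$. Dominated convergence gives, at $b=0$,
$$
\mathsf E[\widehat X_1+\widehat X_2]\le\mathsf E\big[\tfrac12(\widehat W_1+\widehat W_2);\ \widehat W\in\mathsf C_0\big]+\mathsf E\big[\widehat W_1\wedge\widehat W_2;\ \widehat W\notin\mathsf C_0\big]. \tag{23}
$$

At $b=(\infty,0)$ we have $\widehat X_1+\widehat X_2=\min(\widehat W_2,\widehat W_1/a)$. Average this expression with its mirror image, which has the same mean. The resulting mean is the right side of (23), with the last term multiplied by $(1+a)/(2a)$. Now use (22). ∎

Part (i) concerns global shape, on which the cutting plane lower bounds depend. It is compatible with the convexity near the optimum that is reported in [11].

### 4.3 A solvable example

With deterministic arrivals, $\Sigma_{12}=0$. Because the safety-stocks only translate the cone, the effect of hysteresis then reduces to a single constant.

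**Theorem 4.3** *Suppose that A1–A3 hold, the network is symmetric, and the arrivals are deterministic. Put $y_i=e^{-b_i/\omega}$ and $\nu=1+1/a$. Then*
$$
\Gamma(b)=\frac\omega m\big(2-a\Phi(y)\big),\qquad
\Phi(y)=\frac{y_1(1-y_2^\nu)+y_2(1-y_1^\nu)}{1+a}+\psi\,(y_1y_2)^\nu,
$$
*where $\psi$ does not depend on $b$. Moreover,*
$$
\frac12\le\psi\le\frac{1+a^2}{(1+a)^2},\qquad \Gamma_*=\frac\omega m\Big(2-\frac{2a}{(1+a)^2}\Big).
$$

(i) *Let $a=1/3$, as in Case I of [11]. Then $\Gamma$ has a unique minimizer $(b^*,b^*)$, and $0.32<b^*/\omega<0.36$. Asymptotically best stocks satisfy $\bar w_i\sim b^*/\epsilon$, and*
$$
1.10<\frac{\Gamma(0,0)}{\Gamma_*}<1.13,\qquad 1.057<\frac{\Gamma(b^*,b^*)}{\Gamma_*}<1.062 .
$$

(ii) *Let $a=2/3$. Then no minimizer of $\Gamma$ lies on the diagonal.*

*Proof.* Measure workload in units of $\omega$, so that $\widehat W_1,\widehat W_2$ are independent standard exponentials. By continuity it is enough to derive the formula for finite $b$. We have
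$$
\mathsf E\,\underline x_i(\widehat W)=\int_0^{b_j/a}e^{-(b_i+x)}e^{-ax}\,dx=\frac{y_i(1-y_j^\nu)}{1+a}.
$$

The coordinates of $\widehat W$ are independent stationary one-dimensional reflected Brownian motions, so the process is reversible. Given $\widehat W=w\in\mathsf C_b$, Lemma 3.1 identifies the mode with the edge through which the reversed path first leaves $\mathsf C_b$. Until it leaves, that path is a Brownian motion with constant drift. So for $w$ in the quadrant $w^\dagger+(0,\infty)^2$, the conditional law of the mode depends on $w$ and $b$ only through $w-w^\dagger$.

The sum $\chi_1u_1+\chi_2u_2$ vanishes off this quadrant. The memoryless property therefore gives
$$
\mathsf E[\chi_1u_1+\chi_2u_2]=e^{-w_1^\dagger-w_2^\dagger}\psi=(y_1y_2)^\nu\psi,
$$
where $\psi$ is the value at $b=0$. With (22), this proves the formula for $\Gamma$.

Clearly $\psi\ge\mathsf E[\widehat W_1\wedge\widehat W_2]=1/2$. The ratio $\widehat W_1/(\widehat W_1+\widehat W_2)$ is uniform and independent of the sum. The cone $\mathsf C_0$ corresponds to ratios in $(p,1-p)$, where $p=a/(1+a)$. The two terms in (23) are thus $1-2p$ and $2p^2$, which gives the upper bound on $\psi$.

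The sum $x_1^*+x_2^*$ equals $(w_1+w_2)/(1+a)$ on $\mathsf C_0$ and $(w_1\wedge w_2)/a$ elsewhere. Its mean is $2/(1+a)^2$, which gives $\Gamma_*$.

(i) Here $\nu=4$ and $1/2\le\psi\le5/8$. With $s=y_1+y_2$ and $z=y_1y_2$,
$$
\Phi=\tfrac34\big(s-s^3z+3sz^2\big)+\psi z^4 .
$$
For fixed $s>0$ this is strictly convex in $z$. Every maximizer therefore lies on the diagonal or on the boundary of $[0,1]^2$. On the boundary, $\Phi\le3/4$. On the diagonal, $\Phi$ equals
$$
\phi(y)=\tfrac32(y-y^5)+\psi y^8,
$$
and $\phi(0.7)>0.826$. So the maximizers lie on the diagonal.

The second derivative $\phi''=y^3(56\psi y^3-30)$ changes sign at most once, from negative to positive. Also $\phi'(0)>0>\phi'(1)$. Hence $\phi'$ has exactly one zero $y^*$ in $(0,1)$. The bounds on $\psi$ give $\phi'(0.7)>0.028$ and $\phi'(0.72)<-0.013$, so $0.7<y^*<0.72$. This gives the bounds on $b^*$.

Since $y-y^5$ decreases on $[0.7,0.72]$,
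$$
0.826<\phi(y^*)\le\tfrac32(0.7-0.7^5)+\tfrac58(0.72)^8<0.844 .
$$
The two ratios follow from $\Gamma_*=\frac{13}{8}\,\omega/m$ and $\Gamma(0,0)=(2-\psi/3)\,\omega/m$.

(ii) Here $\nu=5/2$ and $\psi\le0.52$. On the diagonal put $z=y^{5/2}$. Concavity of $z^{2/5}$ gives $y\le2^{-2/5}(0.6+0.8z)$. Hence
$$
\Phi=1.2\,y(1-z)+\psi z^2\le0.546+0.182z-0.208z^2<0.59 .
$$
But $\Phi(0,1)=0.6$. ∎

## 5 Conclusions and Future Research

Above a logarithmic floor, the affine policy keeps the stations busy, and its workload has the same heavy-traffic limit as that of the asymptotically optimal exit-buffer policy. Its loss comes from where the workload is stored. The test on immediate workload counts jobs in an entry buffer as protection against starvation, and this lets an expensive configuration sustain itself.

Larger safety-stocks move the region of hysteresis away from the origin. This gives them a use on the diffusion scale that a workload model does not reveal. In the solvable Case I example, tuning reduces the loss from more than 10% to about 6%, while testing the exit buffer alone removes it asymptotically.

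Several questions remain open:

- Theorem 4.1 (ii) covers all safety-stocks, but the results on the location of the best stocks assume $\bar w_i\ge K\log(1/\epsilon)$. What is the limit below this floor, where idleness may make the workload drift depend on the mode?
- Are logarithmic stocks always beaten within the affine family in asymmetric networks?
- The shadow function used for this network in [11] is built from a function of workload alone. How much further can simulation variance be reduced by one that also depends on the mode?
- Which larger networks and threshold rules lead to relay limits, and how many modes can they have?
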